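# Attaining the optimal energy bound for Nyström approximation in near-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy-based approach to column sampling bounds the squared Frobenius error of a Nyström approximation by a surrogate $R$. The minimum $R^\star_m$ of $R$ over non-negative selection vectors with at most $m$ non-zero entries is NP-hard to compute. We show that this bound can nevertheless be matched. For every $N\times N$ positive-semidefinite (PSD) matrix, a restarted conditional-gradient strategy selects $\mathcal O(m\log(2/\varepsilon))$ columns whose squared Frobenius error is at most $(1+\varepsilon)R^\star_m$ with high probability. On average and up to logarithmic factors, it reads $Nm/\varepsilon$ entries and performs $Nm^2/\varepsilon$ exact-arithmetic operations. For large $N$, this number of entries is optimal up to logarithmic factors. In contrast, competing with the Nyström error of the best two columns, using $o(\sqrt N)$ columns, requires $\Omega(N^2)$ entries. We also describe matrices, including squared-exponential kernel matrices of Gaussian data, on which the strategy outperforms determinantal, ridge-leverage-score and randomly pivoted sampling by unbounded factors.

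**Key words.** Nyström approximation, column sampling, conditional gradient, oracle inequalities, query complexity.

**MSC codes.** 65F55, 68W20, 46E22.

## 1. Introduction

The column sampling problem (CSP) asks for a few columns of a PSD matrix $\mathbf K$ that induce an accurate Nyström approximation. In the trace norm, determinantal sampling, ridge leverage scores and randomly pivoted Cholesky all compete with spectral truncation after moderate oversampling; see [4, 7, 10, 11, 20]. In the Frobenius norm, no method can do so with a number of columns independent of the order $N$ of $\mathbf K$ [23], and the general bounds involve the trace of the discarded spectrum [17, 20]. Such bounds can be far larger than the error of a well-chosen sample. The comparison of greedy selection with the best subset in [1] is additive and depends on the conditioning of that subset. The algorithms of [2, 21] reach relative Frobenius accuracy from few entries, but their outputs are not Nyström approximations.

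Building on [15, 16], Hutchings and Gauthier [19] select columns by conditional-gradient descent on an energy-based upper bound $R$ for the squared Frobenius error. The descent is driven by the vector $\mathfrak g$ of squared column norms, the *target potential*, which they estimate from $\ell$ random entries per row to obtain a cost linear in $N$. Their experiments show clear gains in ranges where determinantal and leverage-score sampling perform much like uniform sampling, followed by a loss of accuracy at later iterations. They leave open the derivation of sharper guarantees and the analysis of the stochastic potential. The standard analysis of such descents (see e.g. [22]) only gives $R=\mathcal O(\operatorname{trace}(\mathbf K)^2/q)$ after $q$ iterations.

In this work, we show that the best bound that $R$ can certify with $m$ non-negatively weighted columns, denoted by $R^\star_m$, can be matched for every PSD matrix. With high probability, our strategy returns $\mathcal O(m\log(2/\varepsilon))$ columns such that
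$$\|\mathbf K-\hat{\mathbf K}\|_{\mathrm F}^2\leqslant(1+\varepsilon)\min\Big\{R^\star_m,\ \frac1m\Big(\sum_{l>m}\lambda_l\Big)^2\Big\},\tag{1.1}$$
where $\lambda_1\geqslant\lambda_2\geqslant\cdots$ are the eigenvalues of $\mathbf K$ (Theorem 2.2). The error bound is relative, and the sample size depends neither on $N$ nor on a condition number. Up to logarithmic factors, the strategy reads $m/\varepsilon$ entries per row on average, which is optimal for large $N$. To our knowledge, no comparison with $R^\star_m$ of this kind was known, even with access to the whole matrix.

The result also gives a reason for relaxing the CSP through $R$. In the worst case, the unrelaxed optimum cannot be approached by a small sample without reading a constant fraction of $\mathbf K$ (Theorem 6.1). The relaxed optimum is accessible in near-linear time, and it can be polynomially smaller than the errors of the classical random samplers (Section 6.2).

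Section 2 sets the framework and states the main theorem. Sections 3, 4 and 5 provide its three ingredients: an oracle inequality for the descent, an estimator of the target potential, and a restarting scheme. Section 6 contains the lower bounds and comparisons, and Section 7 a discussion. Technical lemmas and proofs are in the appendices.

## 2. Framework and main result

Let $\mathbf K\in\mathbb C^{N\times N}$ be a non-zero PSD matrix, with $N\geqslant2$, and set $[N]=\{1,\dots,N\}$. Eigenvalues are listed in decreasing order and extended by zeros. We work in exact arithmetic. Reading an entry of $\mathbf K$ or drawing a uniform random number has unit cost, and a Hermitian eigendecomposition (needed once) has cubic cost.

### 2.1. Nyström error and energy

We regard $\mathbf K$ as the Gram matrix of vectors $\boldsymbol x_1,\dots,\boldsymbol x_N$ of a finite-dimensional Hilbert space $\mathcal H$, for instance its columns in the associated reproducing kernel Hilbert space. For operators on $\mathcal H$, the symbols $\|\cdot\|$ and $\langle\cdot\,|\,\cdot\rangle$ denote the Hilbert–Schmidt norm and inner product.

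For $\mathbb I\subseteq[N]$, let $Q_{\mathbb I}$ be the orthogonal projection onto $\{\boldsymbol x_i:i\in\mathbb I\}^\perp$. The Nyström approximation induced by $\mathbb I$ is $\hat{\mathbf K}(\mathbb I)=\mathbf K_{\bullet,\mathbb I}(\mathbf K_{\mathbb I,\mathbb I})^\dagger\mathbf K_{\mathbb I,\bullet}$. The *residual* $\mathbf K-\hat{\mathbf K}(\mathbb I)$ is the Gram matrix of the vectors $Q_{\mathbb I}\boldsymbol x_i$.

A *selection vector* $\boldsymbol\upsilon\in\mathbb R^N_{\geqslant0}$, with support $\mathbb I_{\boldsymbol\upsilon}$, defines the PSD operator $A_{\boldsymbol\upsilon}=\sum_i\upsilon_i\,\boldsymbol x_i\boldsymbol x_i^*$. We write $A=A_{\mathbb 1}$, where $\mathbb 1$ is the all-ones vector; $A$ and $\mathbf K$ have the same non-zero eigenvalues. Set
$$\mathbf S_{i,j}=|\mathbf K_{i,j}|^2,\qquad\mathfrak g=\mathbf S\mathbb 1,\qquad\mathbf f=\operatorname{diag}(\mathbf K).$$
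Then $\langle A_{\boldsymbol\omega}|A_{\boldsymbol\upsilon}\rangle=\boldsymbol\omega^*\mathbf S\boldsymbol\upsilon$ and $\operatorname{trace}(A_{\boldsymbol\upsilon})=\mathbf f^*\boldsymbol\upsilon$. The matrix $\mathbf S$ is PSD and has non-negative entries. As in [19], we consider the error maps
$$C_{\mathrm F}(\mathbb I)=\|\mathbf K-\hat{\mathbf K}(\mathbb I)\|^2_{\mathrm F}=\|Q_{\mathbb I}AQ_{\mathbb I}\|^2,\qquad D(\boldsymbol\upsilon)=\|A-A_{\boldsymbol\upsilon}\|^2,$$
$$R(\boldsymbol\upsilon)=\min_{c\geqslant0}D(c\boldsymbol\upsilon)=\|\mathbf K\|_{\mathrm F}^2-\phi(\boldsymbol\upsilon)^2,\qquad\text{with }\phi(\boldsymbol\upsilon)=\mathfrak g^*\boldsymbol\upsilon/\|A_{\boldsymbol\upsilon}\|,$$
and $\phi(\boldsymbol\upsilon)=0$ if $A_{\boldsymbol\upsilon}=0$. The map $C_{\mathrm F}$ is non-increasing under inclusion. If $\mathbb I\supseteq\mathbb I_{\boldsymbol\upsilon}$, then $Q_{\mathbb I}A_{\boldsymbol\upsilon}Q_{\mathbb I}=0$, and so (see also [19, Lemma 2.8])
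$$C_{\mathrm F}(\mathbb I)\leqslant R(\boldsymbol\upsilon).\tag{2.1}$$

### 2.2. The optimal energy bound

For $m\in[N]$, the best bound of the form (2.1) based on $m$ columns is
$$R^\star_m=\min\{R(\boldsymbol\upsilon):\boldsymbol\upsilon\in\mathbb R^N_{\geqslant0},\ |\mathbb I_{\boldsymbol\upsilon}|\leqslant m\}.$$
It is also the minimum of $D$ over the same set.

*Remark 2.1.* Computing $R^\star_m$ is NP-hard. Let $\mathbf K=\mathbf I+\mathbf M/3$, with $\mathbf M$ the adjacency matrix of a cubic graph. Then $\mathfrak g=\frac43\mathbb 1$. For $|\mathbb I_{\boldsymbol\upsilon}|\leqslant m$, the Cauchy–Schwarz (CS) inequality gives $\phi(\boldsymbol\upsilon)^2\leqslant16m/9$. Equality is attainable exactly when the graph has an independent set of size $m$, and deciding this is NP-complete [14]. ◁

We in fact compete with a benchmark that also admits dense selection vectors. For $\boldsymbol\omega\in\mathbb R^N_{\geqslant0}$, set
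$$\tau_m(\boldsymbol\omega)=\frac1{\sqrt m}\sum_{l>m}\lambda_l(A_{\boldsymbol\omega}),\qquad\Gamma_m(\boldsymbol\omega)=\sqrt{D(\boldsymbol\omega)}+\tau_m(\boldsymbol\omega),\qquad\Gamma^\star_m=\inf_{\boldsymbol\omega}\Gamma_m(\boldsymbol\omega).$$
Since $\tau_m$ vanishes on $m$-sparse vectors and $D(\mathbb 1)=0$, the quantity $(\Gamma^\star_m)^2$ is at most the minimum appearing in (1.1).

**Theorem 2.2.** *Let $m\in[N]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and set $\Lambda=\log(N/(\varepsilon\delta))$. For every PSD matrix $\mathbf K$, Algorithm 2 returns a set $\mathbb I$ of $\mathcal O(m\log(2/\varepsilon))$ indices such that, with probability at least $1-\delta$,*
$$C_{\mathrm F}(\mathbb I)\leqslant(1+\varepsilon)(\Gamma^\star_m)^2\leqslant(1+\varepsilon)R^\star_m.$$
*In expectation, it reads $\mathcal O\big(Nm(\varepsilon^{-1}+\log N)\Lambda\big)$ entries of $\mathbf K$ and performs $\mathcal O\big(Nm^2(\varepsilon^{-1}+\log N)\Lambda^2\big)$ operations. All implied constants are absolute.*

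## 3. Gradient-based sampling with an inexact potential

In this section and the next, we discard the zero rows and columns of $\mathbf K$, so that $\mathbf f$ has positive entries. Given an approximation $\hat{\mathfrak g}\in\mathbb R^N_{\geqslant0}$ of $\mathfrak g$, we set $\hat F(\boldsymbol\upsilon)=2\hat{\mathfrak g}^*\boldsymbol\upsilon-\boldsymbol\upsilon^*\mathbf S\boldsymbol\upsilon$. Up to the normalisation of its iterates, the following procedure is [19, Algorithm 1] with restriction vector $\operatorname{diag}(\mathbf K)$.

> **Algorithm 1** Conditional-gradient sampling.
>
> **Input:** $\mathbf K$; $\hat{\mathfrak g}$; number of iterations $q$.
>
> Set $\boldsymbol\upsilon^{(0)}=0$. For $p=0,\dots,q-1$:
> 1. select an index $i$ maximising $[\hat{\mathfrak g}-\mathbf S\boldsymbol\upsilon^{(p)}]_i/f_i$;
> 2. let $\boldsymbol\upsilon^{(p+1)}$ maximise $\hat F$ over $\{c\boldsymbol\upsilon^{(p)}+c'\mathbf e_i:c,c'\geqslant0\}$.
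>
> **Output:** the set of selected indices.

Each iteration reads one column and costs $\mathcal O(N)$ operations. Multiplying $\hat{\mathfrak g}$ by a positive constant only rescales the iterates, so $\hat{\mathfrak g}$ need only be known up to a factor.

**Theorem 3.1.** *Assume that $|\hat{\mathfrak g}_i-\mathfrak g_i|\leqslant\eta f_i$ for all $i$. If $\boldsymbol\omega\in\mathbb R^N_{\geqslant0}\setminus\{0\}$ and $s>0$ satisfy $\operatorname{trace}(A_{\boldsymbol\omega})\leqslant\sqrt s\,\|A_{\boldsymbol\omega}\|$, then*
$$\phi(\boldsymbol\upsilon^{(q)})\geqslant\sqrt{\frac q{q+4s}}\;\phi(\boldsymbol\omega)-\frac32\eta\sqrt q.$$

The recursion behind this result is classical in greedy approximation [3]. What matters here is that every $m$-sparse selection vector satisfies the hypothesis with $s=m$, because $A_{\boldsymbol\omega}$ then has rank at most $m$. No assumption on the conditioning of the columns is needed; non-negativity plays a comparable role in [5]. With the exact potential, we obtain
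$$R(\boldsymbol\upsilon^{(q)})-R^\star_m\leqslant\frac{4m}{q+4m}\big(\|\mathbf K\|_{\mathrm F}^2-R^\star_m\big).\tag{3.1}$$

## 4. Stochastic approximation of the target potential

Theorem 3.1 calls for an accuracy $\eta$ that is small compared with $\|\mathbf K\|_{\mathrm F}/\sqrt q$. The estimators $\hat{\mathfrak g}_{\mathbf F}$ and $\hat{\mathfrak g}_{\mathrm{sym}}$ of [19, Section 4] use the diagonal of $\mathbf S$ and $\ell$ uniformly drawn off-diagonal entries per row, the latter estimator also using the transposed entries. For general PSD matrices and fixed $q$, they require $\ell$ to be proportional to $N$.

**Proposition 4.1.** *Let $\ell,q\in\mathbb N$ be such that $\nu=\lfloor(N-1)/(4\ell)\rfloor\geqslant2q$. There is a PSD matrix of order $N$, with non-constant diagonal, for which $q$ iterations of Algorithm 1 driven by $\hat{\mathfrak g}_{\mathbf F}$ or $\hat{\mathfrak g}_{\mathrm{sym}}$ give $C_{\mathrm F}(\mathbb I)\geqslant\nu R^\star_1/(128q^2)$ with probability at least $1/2$.*

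We instead estimate $\mathfrak g$ from whole columns of $\mathbf S$, drawn according to $\mathfrak g$ itself. Let $J$ be a random index with $\mathbb P(J=j)=\mathfrak g_j/\|\mathbf K\|^2_{\mathrm F}$, and set
$$\mathbf Y=\|\mathbf K\|_{\mathrm F}^2\;\mathbf S_{\bullet,J}/\mathfrak g_J.$$
This does not require knowing $\mathfrak g$. The index $J$ can be drawn by rejection in expected time $\mathcal O(N)$; fast sampling from this distribution is the subject of [6], and we claim no novelty for that step. Reading column $J$ then reveals $\mathfrak g_J$, and the unknown factor $\|\mathbf K\|^2_{\mathrm F}$ does not affect Algorithm 1.

**Theorem 4.2.** *We have $\mathbb E(\mathbf Y)=\mathfrak g$ and*
$$\mathbb E(\mathbf Y\mathbf Y^*)\preceq\|\mathbf K\|^2_{\mathrm F}\,\mathbf S.\tag{4.1}$$
*Let $n\in\mathbb N$ and $\delta\in(0,1)$, and let $L$ be the smallest odd integer with $L\geqslant8\log(N/\delta)$. Let $\hat{\mathfrak g}$ be the entrywise median of $L$ independent averages, each of $n$ independent copies of $\mathbf Y$. With probability at least $1-\delta$,*
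$$|\hat{\mathfrak g}_i-\mathfrak g_i|\leqslant\frac{2\|\mathbf K\|_{\mathrm F}}{\sqrt n}\,f_i\quad\text{for all }i.\tag{4.2}$$
*The vector $\hat{\mathfrak g}/\|\mathbf K\|^2_{\mathrm F}$ can be formed with $\mathcal O(NnL)$ entries and operations in expectation.*

*Remark 4.3.* Under (4.2), Theorem 3.1 and the inequality $\max\{a-e,0\}^2\geqslant a^2-2ae$ (for $a,e\geqslant0$) give
$$R(\boldsymbol\upsilon^{(q)})\leqslant R^\star_m+\big(4m/q+6\sqrt{q/n}\,\big)\|\mathbf K\|^2_{\mathrm F}.$$
A single descent thus approaches $R^\star_m$ up to an additive error, for every PSD matrix, at an expected cost of $\mathcal O(N(q+n\log(N/\delta)))$. ◁

## 5. Restarted sampling

### 5.1. Restarting on the residual

Compressing $A-A_{\boldsymbol\omega}$ by an orthogonal projection cannot increase its norm. A good selection vector for $\mathbf K$ therefore remains good for every residual of $\mathbf K$, and restarting turns additive errors into relative ones. Residual-based restarts go back to the adaptive sampling of [10].

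For $q\in\mathbb N$ and $t>0$, a *$(q,t)$-round* updates a set $\mathbb I$ as follows. If the residual $\mathbf K-\hat{\mathbf K}(\mathbb I)$ is zero, nothing is done. Otherwise, we apply the estimator of Theorem 4.2 to the residual, with $n=\lceil450q/\min\{1,t\}\rceil$. We then run $q$ iterations of Algorithm 1 on the residual and add the selected indices to $\mathbb I$. The round is *accurate* if the residual is zero or if (4.2) holds for it.

**Lemma 5.1.** *Let $\boldsymbol\omega\in\mathbb R^N_{\geqslant0}$ and $\Gamma=\Gamma_m(\boldsymbol\omega)$, and assume that $C_{\mathrm F}(\mathbb I)\leqslant(1+\frac43t)\Gamma^2$. Assume also that one of the following holds:*

*(a) $q\geqslant16m$;*

*(b) $t\geqslant36^2$, $\ q\geqslant16m\cdot36^2/t$, and $\operatorname{trace}(Q_{\mathbb I}A_{\boldsymbol\omega})\leqslant36\sqrt m\,\Gamma$.*

*Then an accurate $(q,t)$-round produces a set $\mathbb I'$ with $C_{\mathrm F}(\mathbb I')\leqslant(1+t)\Gamma^2$.*

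### 5.2. Compression of a pilot sample

Using case (a) alone would lead to samples of size $\mathcal O(m\log(N/\varepsilon))$. In case (b), rounds are short while the error is large, which removes the dependence on $N$. However, its trace condition involves the unknown vector $\boldsymbol\omega$. We enforce this condition by controlling the residual of every column.

**Lemma 5.2.** *There is a deterministic procedure $\mathrm{Exchange}(\mathbf r,k)$, with $\mathbf r\in\mathbb R^N_{\geqslant0}$ and $k\in\mathbb N$, having the following property. Suppose that some subspace $V\subseteq\mathcal H$ of dimension at most $k$ and some $\kappa\geqslant0$, both unknown to the procedure, satisfy $\operatorname{dist}(\boldsymbol x_i,V)^2\leqslant\kappa r_i$ for all $i$. Then the procedure returns a set $\mathbb I$ with $|\mathbb I|\leqslant3k$ and*
$$\|Q_{\mathbb I}\boldsymbol x_i\|^2\leqslant8\kappa r_i\quad\text{for all }i\in[N].$$
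*It reads $\mathcal O(Nk\log(2k))$ entries and performs $\mathcal O(Nk^2\log(2k))$ operations.*

The procedure is a local volume maximisation in the spirit of [18], applied to rescaled columns. Its analysis uses the trace of an inverse Gram matrix, as in [9, 24]. The step specific to our setting is the choice of $\mathbf r$, which we learn from a pilot sample.

> **Algorithm 2** Restarted energy-based sampling.
>
> **Input:** $\mathbf K$; $m$; $\varepsilon$; $\delta$.
> 1. *Initialisation.* Set $\mathbb I=\mathrm{Exchange}(\mathbb 1,2m)$.
> 2. *Pilot sample.* Set $t=64N^2$. While $t>1$, replace $t$ by $3t/4$ and perform a $(16m,t)$-round.
> 3. *Compression.* Let $\mathbf L$ be a spectral truncation of $\hat{\mathbf K}(\mathbb I)$ to its $2m$ largest eigenvalues, and set $\mathbf r=\operatorname{diag}(\mathbf K-\mathbf L)$. Discard the pilot sample and set $\mathbb I=\mathrm{Exchange}(\mathbf r,2m)$.
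> 4. *Final sample.* Set $t=37^2m$. While $t>\varepsilon$, replace $t$ by $3t/4$ and perform a $(q,t)$-round with $q=\lceil16m\min\{1,36^2/t\}\rceil$.
>
> **Output:** $\mathbb I$.

The total number $M=\mathcal O(\log(N/\varepsilon))$ of rounds is known in advance, and each round uses Theorem 4.2 with failure probability $\delta/M$.

*Remark 5.3.* Restarting after every column, with exact potentials, gives the greedy rule of [12, 13]. Our arguments yield a guarantee for this rule too. For an $m$-sparse minimiser $\boldsymbol\omega$ of $D$, the quantities attached to the current residual satisfy $\max_i\mathfrak g_i/f_i\geqslant\phi(\boldsymbol\omega)/\sqrt m$ and $\phi(\boldsymbol\omega)^2\geqslant C_{\mathrm F}(\mathbb I)-R^\star_m$ (Lemma A.1). By (2.1), the set $\mathbb I_p$ obtained after $p$ steps therefore satisfies
$$C_{\mathrm F}(\mathbb I_p)-R^\star_m\leqslant(1-1/m)^p\big(\|\mathbf K\|^2_{\mathrm F}-R^\star_m\big).$$
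This rule reads the whole matrix. ◁

## 6. Lower bounds and comparisons

### 6.1. Number of entries

**Theorem 6.1.** *Consider a randomised, possibly adaptive, algorithm that reads at most $T$ entries of a PSD matrix of order $N$ and returns a set $\mathbb I$ of at most $q$ indices.*

*(i) Let $\varepsilon\in(0,1]$, $m\leqslant N\min\{\varepsilon,1/64\}$ and $q\leqslant\min\{\varepsilon N,\sqrt{Nm/\varepsilon}/64\}$. If $C_{\mathrm F}(\mathbb I)\leqslant(1+\varepsilon)R^\star_m$ with probability at least $1/2$ for every input, then $T\geqslant Nm/(512\varepsilon)$.*

*(ii) If $2\leqslant q\leqslant N/4$ and $T\leqslant N^2/8$, then there is an input with unit diagonal for which, with probability at least $1/2$,*
$$C_{\mathrm F}(\mathbb I)\geqslant\frac{N-1}{64q^2}\;\min_{|\mathbb J|=2}C_{\mathrm F}(\mathbb J).$$

Part (i) adapts the hidden-block construction of [21]. By Markov's inequality, Algorithm 2 can be stopped at a constant multiple of its expected cost with a small loss in success probability. Its number of entries is thus optimal up to logarithmic factors once $N$ is large enough in terms of $m$ and $\varepsilon$. Part (ii) shows that $R^\star_m$ cannot be replaced in Theorem 2.2 by the optimum of the unrelaxed CSP.

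### 6.2. Classical random samplers

The next result identifies a range of sample sizes in which the usual samplers all make little progress.

**Proposition 6.2.** *Assume that $\mathbf K$ has unit diagonal, and let $q\leqslant N/(12\|\mathbf K\|_{\mathrm F})$. Let $\mathbb I$ be obtained by one of the following methods:*

- *determinantal sampling of size $q$, that is, $\mathbb P(\mathbb I)\propto\det\mathbf K_{\mathbb I,\mathbb I}$;*
- *$q$ steps of randomly pivoted Cholesky, each drawing an index proportionally to the residual diagonal;*
- *$q$ independent draws, either uniform or proportional to the ridge leverage scores $[\mathbf K(\mathbf K+\mu\mathbf I)^{-1}]_{i,i}$, with $\mu=\frac1q\sum_{l>q}\lambda_l$.*

*Then $\mathbb E\|\mathbf K-\hat{\mathbf K}(\mathbb I)\|_{\mathrm F}\geqslant\frac12\|\mathbf K\|_{\mathrm F}$.*

In this range, $R^\star_1$ may already be small.

**Proposition 6.3.** *(i) There are PSD matrices with unit diagonal such that $R^\star_1\leqslant N$ and $\|\mathbf K\|_{\mathrm F}\sim N^{3/4}$ as $N\to\infty$.*

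*(ii) Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, $d\geqslant2$, and let $\mathbf K_{i,j}=e^{-\gamma\|\xi_i-\xi_j\|^2}$ with $\gamma>0$. Almost surely, as $N\to\infty$,*
$$N/\|\mathbf K\|_{\mathrm F}\to(1+8\gamma)^{d/4}\qquad\text{and}\qquad\limsup R^\star_1/\|\mathbf K\|_{\mathrm F}^2<8\gamma^2d.$$

For $m=1$ and $\varepsilon=1$, Algorithm 2 returns a bounded number of columns. In case (i), its Frobenius error is at most $\sqrt{2N}$ with probability at least $1-\delta$. The samplers of Proposition 6.2 have mean error of order $N^{3/4}$ for all sample sizes up to a constant multiple of $N^{1/4}$.

In case (ii), take $\gamma=d^{-3/4}$ and $N$ large enough. With the same probability, the error of Algorithm 2 is at most $4d^{-1/4}\|\mathbf K\|_{\mathrm F}$. As $d\to\infty$, the classical samplers need at least $\exp((2+o(1))d^{1/4})$ columns to bring their mean error below $\|\mathbf K\|_{\mathrm F}/2$. This is a rigorous instance of the behaviour reported in [19].

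## 7. Concluding discussion

For every PSD matrix, the optimal $m$-column energy bound can be matched within a factor $1+\varepsilon$ by the Nyström error of $\mathcal O(m\log(2/\varepsilon))$ columns. For large $N$, about $m/\varepsilon$ entries per row are necessary and sufficient for this. Two changes to the method of [19] account for the relative accuracy: the potential is estimated from length-squared columns, and the descent is restarted on the residual. The compression step then makes the sample size independent of $N$.

Theorem 2.2 bounds the Frobenius error of the selected columns; it does not produce a selection vector that nearly minimises $R$ in relative terms. Working with residuals raises the arithmetic cost from order $Nm$ to order $Nm^2$, up to logarithmic factors and for fixed $\varepsilon$. The constants are large and have not been optimised, and we report no experiments. We do not know whether the factor $\log(2/\varepsilon)$ in the sample size is necessary for efficient algorithms.

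## Appendix A. Technical results

**Lemma A.1.** *Let $\boldsymbol\omega\in\mathbb R^N_{\geqslant0}$ and $\Gamma=\Gamma_m(\boldsymbol\omega)$. For an orthogonal projection $Q$ on $\mathcal H$, set $B=QAQ$ and $W=QA_{\boldsymbol\omega}Q$. Then:*

*(i) $\|B-W\|\leqslant\Gamma$ and $\operatorname{trace}(W)\leqslant\sqrt m\,(\|B\|+\Gamma)$;*

*(ii) if $\|B\|>\Gamma$, then $W\neq0$, $\ \operatorname{trace}(W)\leqslant2\sqrt m\,\|W\|$, and $\langle B|W\rangle^2/\|W\|^2\geqslant\|B\|^2-\Gamma^2$;*

*(iii) $\sum_{l>2m}\lambda_l^2\leqslant\Gamma^2$.*

*Proof.* Write $e=\sqrt{D(\boldsymbol\omega)}$ and $\tau=\tau_m(\boldsymbol\omega)$. We have $\|B-W\|\leqslant e$, and $\lambda_l(W)\leqslant\lambda_l(A_{\boldsymbol\omega})$ for all $l$. Applying CS to the $m$ largest eigenvalues of $W$ gives
$$\operatorname{trace}(W)\leqslant\sqrt m\,(\|W\|+\tau).$$
Assertion (i) follows from $\|W\|\leqslant\|B\|+e$.

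If $\|B\|>\Gamma$, then $\|W\|\geqslant\|B\|-e>\tau$, which gives the first two claims of (ii). The distance from $B$ to the line spanned by $W$ is at most $e\leqslant\Gamma$, and Pythagoras' theorem gives the third.

For (iii), we have $\lambda_{2m}(A_{\boldsymbol\omega})\leqslant\tau/\sqrt m$, so that $\sum_{l>2m}\lambda_l(A_{\boldsymbol\omega})^2\leqslant(\tau/\sqrt m)(\sqrt m\,\tau)=\tau^2$. Hence $A$ lies within $e+\tau$ of an operator of rank at most $2m$, and the Eckart–Young theorem applies. ∎

**Lemma A.2.** *Let $\boldsymbol u,\boldsymbol z_1,\dots,\boldsymbol z_\nu$ be orthonormal and let $a\in(0,1)$. Call leaves the vectors $\boldsymbol y_j=\sqrt a\,\boldsymbol u+\sqrt{1-a}\,\boldsymbol z_j$.*

*(i) We have $\|\sum_j\boldsymbol y_j\boldsymbol y_j^*-\nu a\,\boldsymbol u\boldsymbol u^*\|^2=(1-a^2)\nu$.*

*(ii) Let $a=1/(q+1)$ and $\nu\geqslant2q$, and let $\mathbf K$ be the Gram matrix of a family containing the leaves. Suppose that $|\mathbb I|\leqslant q$, and that each vector indexed by $\mathbb I$ is a leaf or is orthogonal to $\boldsymbol u,\boldsymbol z_1,\dots,\boldsymbol z_\nu$. Then $C_{\mathrm F}(\mathbb I)\geqslant\nu^2/(64q^2)$.*

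*Proof.* In the given orthonormal system, the operator in (i) has $2\nu$ entries equal to $\sqrt{a(1-a)}$ and $\nu$ entries equal to $1-a$, and its other entries are zero. This gives (i).

If $\mathbb I$ contains $p\leqslant q$ leaves, then $\|Q_{\mathbb I}\boldsymbol u\|^2=(1-a)/(1-a+pa)\geqslant1/2$. For each of the at least $\nu/2$ unselected leaves, $Q_{\mathbb I}\boldsymbol z_j=\boldsymbol z_j$. Every residual entry indexed by two such leaves is therefore at least $a/2\geqslant1/(4q)$, which gives (ii). ∎

## Appendix B. Proofs

*Proof of Theorem 3.1.* Define $\hat\phi$ as $\phi$, with $\hat{\mathfrak g}$ in place of $\mathfrak g$. For non-zero $\boldsymbol\upsilon\in\mathbb R^N_{\geqslant0}$, we have
$$|\hat\phi(\boldsymbol\upsilon)-\phi(\boldsymbol\upsilon)|\leqslant\eta\operatorname{trace}(A_{\boldsymbol\upsilon})/\|A_{\boldsymbol\upsilon}\|.\tag{B.1}$$
The maxima in Algorithm 1 exist because $\boldsymbol\upsilon^*\mathbf S\boldsymbol\upsilon\geqslant\sum_if_i^2\upsilon_i^2$ on $\mathbb R^N_{\geqslant0}$. Set $y=\hat\phi(\boldsymbol\omega)$ and $y_p=\|A_{\boldsymbol\upsilon^{(p)}}\|$. Each iterate maximises $\hat F$ on its own ray, so $\hat{\mathfrak g}^*\boldsymbol\upsilon^{(p)}=y_p^2=\hat F(\boldsymbol\upsilon^{(p)})$. In particular, $\hat\phi(\boldsymbol\upsilon^{(p)})=y_p$ and the sequence $(y_p)$ is non-decreasing.

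We claim that $y_q\geqslant\sqrt{q/(q+4s)}\,y$. We may assume that $y_q<y$. Let $\rho$ be the maximal score at an iteration $p<q$, attained at the selected index $i$. By CS,
$$\rho\,\mathbf f^*\boldsymbol\omega\geqslant\boldsymbol\omega^*(\hat{\mathfrak g}-\mathbf S\boldsymbol\upsilon^{(p)})\geqslant\|A_{\boldsymbol\omega}\|(y-y_p),$$
and so $\rho\geqslant(y-y_p)/\sqrt s>0$. Since $\mathbf S_{i,i}=f_i^2$, adding $(\rho/f_i)\mathbf e_i$ to $\boldsymbol\upsilon^{(p)}$ increases $\hat F$ by $\rho^2$. Hence
$$y_{p+1}^2\geqslant y_p^2+(y-y_p)^2/s.$$
Set $z_p=1-y_p^2/y^2>0$. As $1-y_p/y\geqslant z_p/2$, we get $z_{p+1}\leqslant z_p-z_p^2/(4s)$, and thus $1/z_{p+1}\geqslant1/z_p+1/(4s)$. Since $z_0=1$, we obtain $z_q\leqslant4s/(q+4s)$, which proves the claim.

The operator $A_{\boldsymbol\upsilon^{(q)}}$ has rank at most $q$, so (B.1) gives $\phi(\boldsymbol\upsilon^{(q)})\geqslant y_q-\eta\sqrt q$. It also gives $y\geqslant\phi(\boldsymbol\omega)-\eta\sqrt s$. We conclude using $\sqrt{qs/(q+4s)}\leqslant\sqrt q/2$. ∎

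*Proof of Proposition 4.1.* Take $\nu$ leaves with $a=1/(q+1)$ and a *centre* $\theta\boldsymbol u$, where $\theta>0$ and $16\theta^4N\leqslant1$. Complete the family with $N-\nu-1\geqslant q$ *isolated* vectors of norm $2\theta$, orthogonal to each other and to $\boldsymbol u,\boldsymbol z_1,\dots,\boldsymbol z_\nu$. By Lemma A.2(i), a suitable weight on the centre gives $R^\star_1\leqslant\nu+1\leqslant2\nu$.

The probability that some centre–leaf entry is drawn, in either of its two rows, is at most $2\ell\nu/(N-1)\leqslant1/2$. If none is drawn, the estimated potential of the centre is $\theta^4$, so its score never exceeds $\theta^2$. Every unselected isolated vector has score $4\theta^2$. The centre is then not selected during the first $q$ iterations, and Lemma A.2(ii) gives $C_{\mathrm F}(\mathbb I)\geqslant\nu^2/(64q^2)$. ∎

*Proof of Theorem 4.2.* Let $\mathbf D$ be the diagonal matrix with diagonal $\mathfrak g$. Direct computation gives $\mathbb E(\mathbf Y)=\mathbf S\mathbb 1$ and $\mathbb E(\mathbf Y\mathbf Y^*)=\|\mathbf K\|^2_{\mathrm F}\,\mathbf S\mathbf D^{-1}\mathbf S$. For $\boldsymbol\alpha\in\mathbb R^N$,
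$$\boldsymbol\alpha^*(\mathbf D-\mathbf S)\boldsymbol\alpha=\tfrac12\sum_{i,j}\mathbf S_{i,j}(\alpha_i-\alpha_j)^2\geqslant0.$$
Since $\mathbf S$ is also PSD, the spectrum of $\mathbf T=\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$ lies in $[0,1]$. Hence $\mathbf T^2\preceq\mathbf T$, that is, $\mathbf S\mathbf D^{-1}\mathbf S\preceq\mathbf S$. This proves (4.1).

In particular, the variance of $Y_i$ is at most $\|\mathbf K\|^2_{\mathrm F}f_i^2$. By Chebyshev's inequality, each average violates the $i$-th inequality of (4.2) with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-L/8}\leqslant\delta/N$. A union bound gives (4.2).

To draw $J$, draw $i$ and $j$ independently with probabilities proportional to $\mathbf f$; with an alias table, this takes constant time after $\mathcal O(N)$ preprocessing. Accept $j$ with probability $\mathbf S_{i,j}/(f_if_j)\leqslant1$, and repeat otherwise. A trial outputs $j$ with probability $\mathfrak g_j/\operatorname{trace}(\mathbf K)^2$. The accepted index thus has the required law, and the mean number of trials is $\operatorname{trace}(\mathbf K)^2/\|\mathbf K\|^2_{\mathrm F}\leqslant N$. Forming $\mathbf S_{\bullet,J}/\mathfrak g_J$ costs $\mathcal O(N)$ further operations. ∎

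*Proof of Lemma 5.1.* Define $B$ and $W$ as in Lemma A.1, with $Q=Q_{\mathbb I}$. These are the operators that play the roles of $A$ and $A_{\boldsymbol\omega}$ for the residual. Set $b=\|B\|$ and $\Delta=b^2-\Gamma^2$. By monotonicity of $C_{\mathrm F}$, we may assume that $\Delta>t\Gamma^2$. Then $b>\Gamma$ and $b^2\leqslant2\Delta/\min\{1,t\}$.

We first check that $\operatorname{trace}(W)\leqslant\sqrt{q/4}\,\|W\|$. In case (a), this follows from Lemma A.1(ii). In case (b), we have $b\geqslant\sqrt t\,\Gamma\geqslant2\Gamma$, so that $\|W\|\geqslant b-\Gamma\geqslant\sqrt t\,\Gamma/2$. Consequently,
$$\operatorname{trace}(W)\leqslant36\sqrt m\,\Gamma\leqslant72\sqrt{m/t}\,\|W\|\leqslant\sqrt{q/4}\,\|W\|.$$

We now apply Theorem 3.1 to the residual, with $s=q/4$ and $\eta=2b/\sqrt n$. For the residual, Lemma A.1(ii) gives $\phi(\boldsymbol\omega)\geqslant\sqrt\Delta$. The choice of $n$ then yields
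$$\phi(\boldsymbol\upsilon^{(q)})\geqslant\sqrt{\Delta/2}-3b\sqrt{q/n}\geqslant\Big(\frac1{\sqrt2}-\frac15\Big)\sqrt\Delta\geqslant\frac{\sqrt\Delta}2.$$
By (2.1) applied to the residual, $C_{\mathrm F}(\mathbb I')\leqslant b^2-\Delta/4=\Gamma^2+\frac34\Delta\leqslant(1+t)\Gamma^2$. ∎

*Proof of Lemma 5.2.* The vectors $\boldsymbol x_i$ with $r_i=0$ lie in $V$. Pivoted Cholesky on these indices finds a set $\mathbb I_0$ of at most $k$ of them whose span contains them all. For the other indices, set $\boldsymbol y_i=Q_{\mathbb I_0}\boldsymbol x_i/\sqrt{r_i}$. These vectors are within squared distance $\kappa$ of the subspace $Q_{\mathbb I_0}V$. We construct a set $\mathbb J$ among these indices and return $\mathbb I_0\cup\mathbb J$.

Write $h(i,\mathbb J)$ for the squared distance from $\boldsymbol y_i$ to $\operatorname{span}\{\boldsymbol y_j:j\in\mathbb J\}$. Whenever all these distances vanish, we stop, and the conclusion holds. We initialise $\mathbb J$ by $2k-1$ greedy steps, each adding a maximiser of $h(\cdot,\mathbb J)$. We then repeat the following:

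1. Choose $i$ maximising $h(i,\mathbb J)$, and set $\mathbb T=\mathbb J\cup\{i\}$.
2. Choose $j\in\mathbb T$ minimising $h(j,\mathbb T\setminus\{j\})$.
3. If $h(i,\mathbb J)\leqslant2h(j,\mathbb T\setminus\{j\})$, stop. Otherwise, replace $\mathbb J$ by $\mathbb T\setminus\{j\}$.

The Gram matrix $\mathbf G$ of $\{\boldsymbol y_l\}_{l\in\mathbb T}$ is invertible and has order $2k$. It is the sum of a PSD matrix of rank at most $k$ and a PSD matrix of trace at most $2k\kappa$. Its $k$ smallest eigenvalues therefore sum to at most $2k\kappa$, so that $\kappa>0$ and, by CS, $\operatorname{trace}(\mathbf G^{-1})\geqslant k/(2\kappa)$. The diagonal entries of $\mathbf G^{-1}$ are the numbers $1/h(l,\mathbb T\setminus\{l\})$. Hence $h(j,\mathbb T\setminus\{j\})\leqslant4\kappa$, and at termination $\max_ih(i,\mathbb J)\leqslant8\kappa$, as required.

Each replacement multiplies the Gram determinant of $\mathbb J$ by $h(i,\mathbb J)/h(j,\mathbb T\setminus\{j\})>2$. By [8], the volume spanned by $p$ greedily chosen vectors is at least $1/p!$ times the largest volume spanned by $p$ vectors of the family. There are thus at most $2\log_2((2k-1)!)=\mathcal O(k\log(2k))$ replacements. Each step reads one new column, and updates the inverse Gram matrix and all distances by rank-one formulae in $\mathcal O(Nk)$ operations. ∎

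*Proof of Theorem 2.2.* Conditionally on the past, each round is accurate with probability at least $1-\delta/M$. We work on the event that all rounds are accurate, which has probability at least $1-\delta$. Fix any $\boldsymbol\omega\in\mathbb R^N_{\geqslant0}$ and set $\Gamma=\Gamma_m(\boldsymbol\omega)$.

*Initialisation.* Let $V$ be spanned by $2m$ leading eigenvectors of $A$ (take $V=\mathcal H$ if $\dim\mathcal H\leqslant2m$). Since $\boldsymbol x_i\boldsymbol x_i^*\preceq A$, Lemma A.1(iii) gives $\operatorname{dist}(\boldsymbol x_i,V)^2\leqslant\lambda_{2m+1}\leqslant\Gamma$. By Lemma 5.2, the residual after step 1 has trace at most $8N\Gamma$, and so $C_{\mathrm F}(\mathbb I)\leqslant64N^2\Gamma^2$.

*Pilot sample.* By Lemma 5.1(a), the inequality $C_{\mathrm F}(\mathbb I)\leqslant(1+t)\Gamma^2$ holds after every round of step 2. At the end of this step, $C_{\mathrm F}(\mathbb I)\leqslant2\Gamma^2$.

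*Compression.* Let $Q$ be the projection $Q_{\mathbb I}$ of the pilot sample, and let $P=\mathrm{id}-Q$. The pilot approximation is the Gram matrix of the vectors $P\boldsymbol x_i$. By the singular value decomposition, $\mathbf L$ is the Gram matrix of the vectors $U\boldsymbol x_i$, where $U\preceq P$ projects onto $2m$ leading eigenvectors of $PAP$ (and $U=P$ if $P$ has rank at most $2m$). Therefore
$$r_i=\operatorname{dist}(\boldsymbol x_i,\operatorname{range}U)^2=\|Q\boldsymbol x_i\|^2+\|(P-U)\boldsymbol x_i\|^2.$$
We have $\|QAQ\|\leqslant\sqrt2\,\Gamma$. By interlacing and Lemma A.1(iii), we also have
$$\|(P-U)A(P-U)\|^2=\sum_{l>2m}\lambda_l(PAP)^2\leqslant\Gamma^2.$$
Applying Lemma A.1(i) to the projections $Q$ and $P-U$ gives
$$\mathbf r^*\boldsymbol\omega=\operatorname{trace}(QA_{\boldsymbol\omega})+\operatorname{trace}((P-U)A_{\boldsymbol\omega})\leqslant(3+\sqrt2)\sqrt m\,\Gamma.$$
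Lemma 5.2 applies with $\kappa=1$, so the new set $\mathbb I$ satisfies
$$\operatorname{trace}(Q_{\mathbb I}A_{\boldsymbol\omega})=\sum_i\omega_i\|Q_{\mathbb I}\boldsymbol x_i\|^2\leqslant8\,\mathbf r^*\boldsymbol\omega\leqslant36\sqrt m\,\Gamma.\tag{B.2}$$
This bound persists when $\mathbb I$ is enlarged. Moreover, $\sqrt{C_{\mathrm F}(\mathbb I)}\leqslant\Gamma+\|Q_{\mathbb I}A_{\boldsymbol\omega}Q_{\mathbb I}\|\leqslant37\sqrt m\,\Gamma$.

*Final sample.* The inequality $C_{\mathrm F}(\mathbb I)\leqslant(1+t)\Gamma^2$ thus holds at the start of step 4. Each round preserves it, by Lemma 5.1(b) and (B.2) when $t>36^2$, and by Lemma 5.1(a) otherwise. The output satisfies $C_{\mathrm F}(\mathbb I)\leqslant(1+\varepsilon)\Gamma^2$. Neither the output nor the event considered depends on $\boldsymbol\omega$, so we may take the infimum over $\boldsymbol\omega$.

*Size and cost.* Step 3 gives at most $6m$ indices. In step 4, there are $\mathcal O(\log(2m))$ rounds with $t>36^2$, and their lengths sum geometrically to $\mathcal O(m)$. The other $\mathcal O(\log(2/\varepsilon))$ rounds have length $16m$. This proves the bound on $|\mathbb I|$.

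The parameters $n$ sum to $\mathcal O(m\log N)$ in step 2 and to $\mathcal O(m/\varepsilon)$ in step 4, and $L=\mathcal O(\Lambda)$. By Theorem 4.2, the rounds use $\mathcal O(Nm(\varepsilon^{-1}+\log N)\Lambda)$ residual entries in expectation. We maintain a partial Cholesky factor of $\hat{\mathbf K}(\mathbb I)$, which requires reading each selected column once. A residual entry then costs one entry of $\mathbf K$ and $\mathcal O(|\mathbb I|)=\mathcal O(m\Lambda)$ operations. The updates of the factor, the truncation in step 3 and the two calls to Exchange cost $\mathcal O(Nm^2\Lambda^2)$ operations in total, and their entries are within the stated bound. ∎

*Proof of Theorem 6.1.* (i) Set $h=\lceil3\sqrt{\varepsilon N/m}\rceil\leqslant4\sqrt{\varepsilon N/m}$, so that $mh\leqslant N/2$. Draw $m$ disjoint blocks of $h$ indices uniformly at random. Let $\mathbf K_{i,j}=1$ if $i=j$ or if $i$ and $j$ share a block, and $\mathbf K_{i,j}=0$ otherwise. Giving weight $h$ to one index per block shows that $R^\star_m\leqslant N-mh$. If $\mathbb I$ misses at least $m/2$ blocks, then
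$$C_{\mathrm F}(\mathbb I)\geqslant mh^2/2+(N-mh)-q>(1+\varepsilon)(N-mh).$$
The output must therefore meet at least $m/4$ blocks on average. By symmetry, it meets the first block with probability at least $1/4$.

Now fix the random seed and the other blocks, and run the algorithm on the matrix in which the off-diagonal entries of the first block are set to zero. This run does not depend on the first block, which is a uniform $h$-subset of at least $N/2$ indices. The true run is identical unless one of the queried pairs lies in that block. Hence
$$\frac14\leqslant T\Big(\frac{2h}N\Big)^2+\frac{2qh}N\leqslant\frac{64\varepsilon T}{Nm}+\frac18,$$
which gives the result.

(ii) Let $\mathbf K^0$ be the Gram matrix of $N$ leaves with $a=1/(q+1)$. Draw a pair $i<j$ uniformly, and define $\mathbf K$ by replacing $\boldsymbol z_j$ with $-\boldsymbol z_i$. Only the entries $(i,j)$ and $(j,i)$ change. The span of these two vectors contains $\boldsymbol u$, so $C_{\mathrm F}(\{i,j\})\leqslant N-2$.

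By comparison with the run on $\mathbf K^0$, the output contains both $i$ and $j$ with probability at most $\big(T+\binom q2\big)/\binom N2\leqslant1/2$. Otherwise, set aside a member of the pair that is not in $\mathbb I$. The other $N-1$ vectors form a family of leaves, and Lemma A.2(ii) gives $C_{\mathrm F}(\mathbb I)\geqslant(N-1)^2/(64q^2)$. By averaging, some fixed pair has the stated property. ∎

*Proof of Proposition 6.2.* Set $\beta=\|\mathbf K\|_{\mathrm F}/N$, so that $q\beta\leqslant1/12$, and set $\Sigma=\sum_{l>q}\lambda_l\geqslant N-\sqrt q\,\|\mathbf K\|_{\mathrm F}\geqslant N/2$. We use the inequality $\|\mathbf K-\hat{\mathbf K}\|_{\mathrm F}\geqslant\|\mathbf K\|_{\mathrm F}-\operatorname{trace}(\hat{\mathbf K})$.

*Randomly pivoted Cholesky.* Given the current residual $\mathbf B$, a step increases $\operatorname{trace}(\hat{\mathbf K})$ by $\|\mathbf B\|_{\mathrm F}^2/\operatorname{trace}(\mathbf B)\leqslant\|\mathbf K\|^2_{\mathrm F}/\Sigma$ on average. Hence $\mathbb E\operatorname{trace}(\hat{\mathbf K})\leqslant2q\beta\|\mathbf K\|_{\mathrm F}$, which suffices.

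*Determinantal sampling.* Let $\sigma_p$ be the $p$-th elementary symmetric polynomial of the eigenvalues. By [4, 10], the mean trace error is $(q+1)\sigma_{q+1}/\sigma_q$. Expanding the products gives
$$\sigma_1\sigma_q-(q+1)\sigma_{q+1}\leqslant\|\mathbf K\|^2_{\mathrm F}\,\sigma_{q-1}\qquad\text{and}\qquad q\sigma_q\geqslant\Sigma\,\sigma_{q-1}.$$
Again, $\mathbb E\operatorname{trace}(\hat{\mathbf K})\leqslant2q\beta\|\mathbf K\|_{\mathrm F}$.

*Independent draws.* We have $\mu\geqslant N/(2q)\geqslant\beta^2N$. Each ridge leverage score is at most $1/\mu$, and by CS their sum is at least $N^2/(\|\mathbf K\|_{\mathrm F}^2+\mu N)\geqslant N/(2\mu)$. For both distributions, each index therefore has probability at most $2/N$.

Let $\mathbf G$ be the Gram matrix of the draws $i_1,\dots,i_q$. Then $\mathbb E\|\mathbf G-\mathbf I\|_{\mathrm F}^2\leqslant4q^2\beta^2$, so $\mathbf G\succeq\mathbf I/2$ outside an event of probability at most $16q^2\beta^2\leqslant2q\beta$. When $\mathbf G\succeq\mathbf I/2$, we have $\operatorname{trace}(\hat{\mathbf K})\leqslant2\sum_p\mathfrak g_{i_p}$, and this upper bound has mean at most $4q\beta\|\mathbf K\|_{\mathrm F}$. The mean error is thus at least $(1-6q\beta)\|\mathbf K\|_{\mathrm F}\geqslant\|\mathbf K\|_{\mathrm F}/2$. ∎

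*Proof of Proposition 6.3.* (i) Take $\boldsymbol u$ together with $\nu=N-1$ leaves, with $a=N^{-1/4}$. By Lemma A.2(i), $R^\star_1\leqslant\nu$ and $\|\mathbf K\|^2_{\mathrm F}=(1+\nu a)^2+(1-a^2)\nu\sim N^{3/2}$.

(ii) By the strong law for U-statistics,
$$\|\mathbf K\|^2_{\mathrm F}/N^2\to\mathbb E\,e^{-2\gamma\|\xi_1-\xi_2\|^2}=(1+8\gamma)^{-d/2}.$$
Let $i\in[N]$ index the data point closest to the origin. Almost surely, this point tends to $0$. The squared kernel being Lipschitz, we get $\mathfrak g_i/N\to\mathbb E\,e^{-2\gamma\|\xi_1\|^2}=(1+4\gamma)^{-d/2}$. Since $R^\star_1\leqslant\|\mathbf K\|_{\mathrm F}^2-\mathfrak g_i^2$, Bernoulli's inequality gives
$$\limsup\frac{R^\star_1}{\|\mathbf K\|^2_{\mathrm F}}\leqslant1-\Big(1-\frac{16\gamma^2}{(1+4\gamma)^2}\Big)^{d/2}<8\gamma^2d.\qquad∎$$
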